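# The Radius of the Tree Metric Space and the Limits of Representing Trees by a Median or a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines asymptotically how well one tree can represent all unlabeled ordered trees of its own size $n$ under the unit-cost tree edit distance. The diameter of this space is $2n-4$. We prove that its radius is
$$2n-(2+o(1))\,\frac{n\log\log n}{\log n},$$
and we construct a tree that attains this estimate. The same expression gives the largest possible mean distance from a distribution on the space to its geometric median, taken among trees of size $n$. Using many representatives improves the second term by at most a power of $\log\log n$. Specifically, for fixed $\varepsilon\in(0,1)$ and large $n$, some distribution on the space has Wasserstein distance at least $2n-3n(\log\log n)^9/\log n$ from every distribution on at most $\exp(n^{1-\varepsilon})$ trees of size $n$.

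## 1 Introduction

This article asks whether the space of trees of a fixed size has a middle. Tanaka-Ishii and Kobayashi compare sentences with random trees through the tree edit distance (TED). They fix the tree size, because small trees would otherwise appear central, and they replace the mean of a set of trees by its geometric median. They also describe all tree shapes as lying between the linear tree and the hub tree, whose distance $2(n-2)$ is the diameter of the space.

This description suggests that a suitably mixed tree should be moderately close to every other tree. The triangle inequality only places the radius between $n-2$ and $2(n-2)$. We therefore ask: *how much structure can a single tree share with every tree of its size, and how unrepresentative can a geometric median be?*

Both questions have the same answer, with a sharp constant. One tree can share $(1+o(1))\,n\log\log n/\log n$ nodes with every tree. No tree does better, even on average over a particular list of about $\log n$ trees. Thus the radius is asymptotic to the whole diameter.

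The test of Tanaka-Ishii and Kobayashi represents a corpus by $K$ resampled trees, so we also consider many representatives. We construct random trees for which even $K=\exp(n^{1-\varepsilon})$ optimally chosen representatives leave a Wasserstein distance asymptotic to the diameter.

All results are asymptotic in $n$. They describe the worst case of the space and make no claim about natural language corpora.

## 2 Related Work

Earlier work bears on this article through the geometry of the space, through universal structures, and through the methods of proof.

The closest study of the space is by Micheli and Rossin (2005), who express the TED through common patterns of 231-avoiding permutations. They show that the mean distance from any fixed tree to a uniformly random ordered tree is at least of order $n/\log n$, and that it is asymptotic to $n$ for the hub tree. Feragen *et al.* (2013) study geodesics and averages in tree-shape spaces. Atkins and McDiarmid (2015) study the radius and diameter for subtree transfer distances, which are different metrics on leaf-labeled trees. We know of no earlier estimate of the TED radius that improves asymptotically on the trivial bounds.

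Work on universal structures asks for a large object that contains every small one entirely. Bannister *et al.* (2014) treat pattern-avoiding permutations, and Gawrychowski and Łopuszański (2017) treat tree minors. Gordon (2026) obtains almost linear superpatterns for 213-avoiding permutations from interval families that represent all ordered forests. Our object must itself be a tree, it has only $n$ nodes, and the issue is partial containment. We borrow two constructions from Bannister *et al.*: the equal-length paths of Section 4.2 and the ruler sequence of Section 5.1 are essentially those in their $\Theta(n\log n)$ bound for $\{213,132\}$-avoiding permutations.

As for methods, random shifting of a grid goes back to the shifting strategy of Hochbaum and Maass (1985). Section 5.3 thins a sequential selection so that all items have the same probability, a device known from online allocation (Alaei, 2014). Section 6.2 uses a standard entropy increment, as in the regularity lemma for words (Axenovich *et al.*, 2013).

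## 3 Tree Metric Space

### 3.1 Tree Representations

Trees and forests are rooted, ordered, and unlabeled. Let $T_n$ be the set of trees with $n$ nodes. A depth-first traversal enters and leaves each node $v$ at times $a_v<b_v$, and these times are the distinct numbers $0,\dots,2n-1$. The subtree of $v$ has $(b_v-a_v+1)/2$ nodes.

The intervals $[a_v,b_v]$ form a *laminar* family: any two are nested or disjoint. Conversely, a finite laminar family defines a forest. A *row* is a forest whose components are paths. A set of nodes forms a row if it splits into chains such that nodes in different chains are incomparable.

Throughout, $\log$ has base 2, $n$ is sufficiently large, and
$$\Lambda=\log n,\qquad \lambda=\log\Lambda .$$

### 3.2 Tree Edit Distance

We use the unit-cost TED $m$ computed by the algorithm of Zhang and Shasha (1989), in which inner nodes as well as leaves may be inserted and deleted. A *mapping* between two forests is a bijection between subsets of their nodes that preserves ancestry and left-to-right order. Equivalently, it preserves the order of all interval endpoints.

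Let $c(s,t)$ be the largest size of a mapping. By Tai (1979), or Theorems 2 and 3 of Micheli and Rossin (2005),
$$m(s,t)=2n-2c(s,t)\qquad(s,t\in T_n).\tag{1}$$

## 4 Centers and Geometric Medians

### 4.1 Main Results

Define
$$\operatorname{rad}(n)=\min_{s\in T_n}\max_{t\in T_n}m(s,t),\qquad \operatorname{med}(n)=\max_{P}\min_{s\in T_n}\mathbb E_{t\sim P}\,m(s,t),$$
where $P$ ranges over distributions on $T_n$. The minimizing $s$ in the second definition is a geometric median of $P$.

**Theorem 1.** *Both $\operatorname{rad}(n)$ and $\operatorname{med}(n)$ equal*
$$2n-\frac{2n}{\log n}\bigl(\log\log n+O(\log\log\log n)\bigr).$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For all large $n$ there is a distribution $P_n$ on $T_n$ with the following properties.*

*(1) For every $s\in T_n$, a tree $t\sim P_n$ satisfies $c(s,t)>n\lambda^9/\Lambda$ with probability at most $\exp(-2n^{1-\varepsilon})$.*

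*(2) If $P'$ is supported on at most $\exp(n^{1-\varepsilon})$ trees of $T_n$, then for every $p\ge1$ the $p$-Wasserstein distance based on $m$ satisfies*
$$\mathcal W_p(P_n,P')\ge 2n-3n\lambda^9/\Lambda .$$

Clearly $\operatorname{med}(n)\le\operatorname{rad}(n)$. Theorem 1 therefore follows from (1) and Propositions 1 and 2 below.

### 4.2 Trees Between the Hub Tree and the Linear Tree

For $0\le i\le\lceil\Lambda\rceil$, form $t_i\in T_n$ by attaching paths of $2^i$ nodes to a root, the last path possibly being shorter. The first of these trees is the hub tree, and the last is the linear tree.

**Proposition 1.** *For every $s\in T_n$, the average of $c(s,t_i)$ over $i$ is at most $n(\lambda+O(1))/\Lambda$.*

*Proof.* Let $h_j$ be the number of nodes of height $j$ in $s$, where leaves have height 1. Then $\sum_jh_j=n$. Also $jh_j\le n$, because nodes of equal height have disjoint subtrees.

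A mapping sends the non-root nodes of $t_i$ to at most $2n/2^i$ mutually incomparable chains in $s$, each with at most $2^i$ nodes. If a chain has at least $j$ nodes, the subtree of its top node contains a node of height $j$. There are thus at most $h_j$ such chains, and
$$c(s,t_i)\le1+\sum_{j\le2^i}\min(2n/2^i,h_j).$$

Fix $j$ with $h_j>0$. Among the indices with $2^i\ge j$, at most $1+\log(2n/(jh_j))$ satisfy $2n/2^i\ge h_j$. The others contribute at most $2h_j$ in total. Jensen's inequality with weights $h_j/n$ gives
$$\sum_i\bigl(c(s,t_i)-1\bigr)\le\sum_{j:\,h_j>0}h_j\Bigl(3+\log\frac{2n}{jh_j}\Bigr)\le3n+n\log\sum_{j\le n}\frac2j=n(\lambda+O(1)).$$
There are more than $\Lambda$ indices $i$. □

## 5 Construction of a Central Tree

**Proposition 2.** *There is $s^*\in T_n$ such that $c(s^*,t)\ge n(\lambda-O(\log\lambda))/\Lambda$ for every $t\in T_n$.*

Almost all nodes of $s^*$ are used to match trees that contain a large row. A vanishing fraction handles all other trees. Fix powers of two $q$ and $\omega$ with
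$$\lambda^2\le q<2\lambda^2,\qquad\lambda^6\le\omega<2\lambda^6 .$$

### 5.1 Rows of Paths

**Lemma 1.** *There is a forest $U_0$ with at most $(1-1/\lambda)n$ nodes such that $c(U_0,F)\ge n(\lambda-O(\log\lambda))/\Lambda$ for every row $F$ with $n/\omega^{13}\le|F|\le n$.*

*Proof.* Put $N=\lfloor(1-2/\lambda)2n/\Lambda\rfloor$. At each position $y=1,\dots,N$, place a path whose size is the largest power of two dividing $y$. This *ruler* has at most $N(1+\Lambda/2)$ nodes.

Put $g=n\lambda/\Lambda$. Call a path size $\ell\le n$ *exceptional* if $\ell\notin[\Lambda^2,n/\Lambda^2]$. Exceptional sizes occur in $O(\lambda)$ ranges $[2^i,2^{i+1})$. For each such range, append $\lceil g/2^i\rceil$ paths of size $\min(2^i,\lceil g\rceil)$. This adds $O(\lambda g)$ nodes, so the resulting forest $U_0$ has the required size.

Suppose that exceptional paths contain at least half of $F$. Then one range contains at least $2g$ nodes, and hence at least $\lceil g/2^i\rceil$ paths. The appended paths give $c(U_0,F)\ge g$.

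Otherwise discard the exceptional paths, leaving $z\ge n/(2\omega^{13})$ nodes. Give the remaining paths consecutive windows of ruler positions, starting at position 1. A path of size $\ell$ receives
$$w=\lfloor(1-1/\lambda)N\ell/z\rfloor\ge(1-2/\lambda)N\ell/z$$
positions, where the inequality uses $N\ell/z\ge\Lambda$.

Let $2^e$ be the largest power of two not exceeding $N/\lambda$, and note that $2^e\ge n/\Lambda^2$. Shift all windows by one uniform random element of $\{0,\dots,2^e-1\}$. They remain inside the ruler. Map as much of each path as possible into the longest path in its window.

If $w\le2^i\le\ell$, the window contains a multiple of $2^i$ with probability exactly $w/2^i$. The number of mapped nodes is at least the largest $2^i$ for which this happens, and hence at least half the sum of all such $2^i$. Its expectation is therefore at least $\frac w2(\log(\ell/w)-1)$. Now
$$\ell/w\ge z/N\ge\Lambda/(4\omega^{13}),\qquad \sum w\ge(1-2/\lambda)N .$$
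Summing over the paths proves the lemma. □

### 5.2 Bundles of Nodes

Fix $t\in T_n$. The *scale* of a node $v$ is the power of two $x$ with $x\le b_v-a_v<2x$. Its subtree then has at most $x$ nodes. An interval of scale $x$ cannot contain two disjoint intervals of that scale. Thus the nodes of scale $x$ form a row with at most $2n/x$ paths.

A scale is *middle* if $2^q\le x\le n/2^q$. At most $2q+2$ scales are not middle.

Let $M$ be a power of two with $4\le M\le\Lambda$. An *$M$-bundle* is a maximal set of nodes with the same middle scale $x$ and the same pair
$$\bigl(\lfloor a_vM/x\rfloor,\ \lfloor b_vM/x\rfloor\bigr).$$
The intervals of its nodes overlap, and any node lying between two of its nodes also belongs to it. So a bundle is a path in $t$. The partition into bundles is refined when $M$ doubles. For a bundle $\sigma$, let $x_\sigma$ be its scale and $I_\sigma$ the interval of its top node.

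Suppose that $\sigma\ne\sigma'$ are $M$-bundles with $I_\sigma\subset I_{\sigma'}$. Either all of $\sigma$ lies below the bottom node of $\sigma'$, or the top node of $\sigma$ is incomparable with that bottom node. In the second case we say that $\sigma$ *hangs from* $\sigma'$.

**Lemma 2.**

*(1) If $\sigma$ hangs from $\sigma'$, then $x_\sigma<x_{\sigma'}/M$. The bundles hanging from $\sigma'$ have at most $x_{\sigma'}/M$ nodes in total.*

*(2) A bundle hangs from at most $\Lambda/\log M$ bundles.*

*(3) The sum of $x_\sigma/M$ over all $M$-bundles is at most $4n\Lambda$.*

*Proof.* (1) The intervals in question lie between the left endpoints, or between the right endpoints, of the top and bottom nodes of $\sigma'$. Both gaps have length less than $x_{\sigma'}/M$, and every node uses two endpoints.

(2) Suppose that $\sigma$ hangs from distinct $\sigma'$ and $\sigma''$, say with $I_{\sigma'}\subset I_{\sigma''}$. Then $\sigma'$ hangs from $\sigma''$, since otherwise $\sigma$ would lie below the bottom of $\sigma''$. By (1), the scales of these bundles grow successively by factors exceeding $M$.

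(3) Along a path of nodes of scale $x$, both endpoints move inward, by less than $x$ in total. The path therefore meets at most $M+3\le2M$ bundles. There are at most $2n/x$ paths per scale and at most $\Lambda$ middle scales. □

### 5.3 Matching Nested Bundles

**Lemma 3.** *Let $M\ge4$ and $k\ge1$ be powers of two with $k\le M\omega\le\Lambda$. There is a forest $U_{M,k}$ with at most $2qn/\omega$ nodes and the following property.*

*Let $\mathcal B$ be a family of $M$-bundles of any $t\in T_n$, each hanging from at most $D$ members of $\mathcal B$. Put $z=\sum_{\mathcal B}|\sigma|$ and $X=\sum_{\mathcal B}x_\sigma/M$. Suppose that*
$$0<\rho\le\rho_0:=\frac{k}{8qM^2\omega^2},\qquad0<\theta\le1,\qquad\theta|\sigma|\le\frac{x_\sigma}{5k\Lambda\omega}\quad(\sigma\in\mathcal B).$$
*Then*
$$c(U_{M,k},t)\ge\theta\,\frac{(1-5/\lambda)z-9\rho X/\omega}{D+1/\rho}.\tag{2}$$

*Proof.* Put $R=M\omega$.

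**Construction.** We build one forest for each offset $o\in\{0,\dots,q-1\}$, and let $U_{M,k}$ be their concatenation. Put $u_j=2^{o+jq}$. The $q$ scales in $[u_j,u_{j+1})$ form *level* $j$. A middle scale has a level $j\ge0$ with $u_{j+1}\le n$. Call a middle scale $x$ *usable* if
$$\Lambda^2u_j\le x\le u_{j+1}/\Lambda^2 .$$

Cut each period $[iu_{j+1},(i+1)u_{j+1})$ into $q$ equal sections, assigned in a fixed order to the scales of level $j$. For a usable scale $x$, put $\gamma=x/R$, which is a multiple of $u_j$. Cut its sections into *blocks* of length $4x$.

Split $\{1,\dots,2R\}$ into $2R/k$ groups of size $k$, and assign the groups cyclically to the blocks. The number of blocks in a section is a power of two and is at least $\Lambda^2/(4q)\ge2R$, so all groups occur equally often. In a block starting at $y$, place the *host intervals* $[y,y+\ell\gamma)$ for all $\ell$ in its group. Retain the host intervals contained in $[0,4n)$.

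This family is laminar. Within one level, intervals either share a left endpoint or lie in disjoint blocks. Intervals of level $j$ have endpoints divisible by $u_j$, whereas an interval of a lower level is shorter than $u_j$ and lies between consecutive multiples of $u_j$.

In the resulting forest, replace each host interval built for scale $x$ by a path of $\lfloor x/(k\Lambda\omega)\rfloor$ nodes. There are at most $2kn/x$ such intervals. Each offset therefore contributes at most $2n/\omega$ nodes.

**Random shift.** A given middle scale is unusable for at most $4\lambda+2$ offsets. Fix an offset for which the bundles of usable scales contain at least $(1-5/\lambda)z$ nodes, and discard the other bundles.

For each $j\ge0$ with $u_{j+1}\le n$, choose $\tau_j$ independently and uniformly from $\{0,\dots,2^q-1\}$. Put $\tau^{(j)}=\sum_{i\ge j}\tau_iu_i$ and $\tau=\tau^{(0)}<n$.

For a bundle $\sigma$ of level $j$, round both endpoints of $I_\sigma+\tau^{(j)}$ down to multiples of $\gamma_\sigma=x_\sigma/R$. Call the resulting half-open interval $J_\sigma$. It lies in $[0,3n)$, and its length is between $R\gamma_\sigma$ and $2R\gamma_\sigma$. Its endpoints are within $2\gamma_\sigma$ of those of $I_\sigma+\tau$.

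Call $\sigma$ *available* if $J_\sigma$ is a host interval built for scale $x_\sigma$. By periodicity, this event depends only on $\tau_j$. Given $\tau_ju_j$ modulo $\gamma_\sigma$, the length of $J_\sigma$ is fixed, and its left endpoint is uniform among the multiples of $\gamma_\sigma$ modulo $u_{j+1}$. Hence
$$\Pr(\sigma\text{ available})=\frac{u_{j+1}}{4qx_\sigma}\cdot\frac{k}{2R}\cdot\frac{\gamma_\sigma}{u_{j+1}}=\rho_0 .$$

**Selection.** Put $\pi=1/(D+1/\rho)$. Working from the highest level downward, we select every bundle with probability exactly $\pi$.

Call $\sigma$ *free* if it hangs from no selected bundle of a higher level. By induction,
$$\Pr(\sigma\text{ free})\ge1-D\pi=\pi/\rho .$$
The availability of $\sigma$ is independent of all higher-level selections. If $\sigma$ is free and available, select it with an independent coin of bias
$$\frac{\pi}{\rho_0\Pr(\sigma\text{ free})}\le\frac{\rho}{\rho_0}\le1 .$$
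Then $\sigma$ is selected with probability $\pi$. Conditionally on the higher-level selections, this probability is at most $\rho$.

A bundle $\sigma'$ of a higher level *threatens* $\sigma$ if $I_\sigma$ comes within $3\gamma_{\sigma'}$ of an endpoint of $I_{\sigma'}$. Usability gives $2x_\sigma\le\gamma_{\sigma'}$. So the nodes of threatened bundles have both endpoints within $4\gamma_{\sigma'}$ of an endpoint of $I_{\sigma'}$. There are at most $9\gamma_{\sigma'}$ such nodes.

A selected bundle *survives* if no selected bundle threatens it. Two bundles of different levels are both selected with probability at most $\pi\rho$, and $\sum\gamma_{\sigma'}\le X/\omega$. Thus, for some outcome, the survivors contain at least
$$\pi\bigl((1-5/\lambda)z-9\rho X/\omega\bigr)$$
nodes.

**Mapping.** We claim that any two survivors satisfy one of two alternatives. Either their intervals $I$ are disjoint and their intervals $J$ are disjoint in the same order, or one bundle lies entirely below the other and its interval $J$ is contained in that of the other. There are three cases.

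- *Equal scales.* The shift and the monotone rounding are the same for both bundles. Neither hangs from the other, by Lemma 2(1).
- *Different scales of one level $j$.* Each interval $I_\sigma+\tau^{(j)}$ lies in the block containing $J_\sigma$, and the two blocks are disjoint.
- *Different levels, with $\sigma'$ higher.* The interval $I_\sigma$ is more than $3\gamma_{\sigma'}$ from both endpoints of $I_{\sigma'}$. The rounding errors total at most $2\gamma_\sigma+2\gamma_{\sigma'}\le3\gamma_{\sigma'}$, so the relative position is preserved. Since $\sigma$ is free, it does not hang from $\sigma'$.

At most four survivors share a host interval. Indeed, that interval determines each endpoint of $I_\sigma$ up to a range of length $\gamma_\sigma$, which meets at most two cells of the grid defining the bundles.

Take $\lceil\theta|\sigma|\rceil$ nodes from each survivor. These fit into the paths, because $x\ge2^q\ge\Lambda^\lambda$ implies
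$$\frac{4x}{5k\Lambda\omega}+4\le\Bigl\lfloor\frac{x}{k\Lambda\omega}\Bigr\rfloor .$$
The nodes assigned to one host interval form a chain, and we map them in order into its path. By the claim this is a mapping, which proves (2). □

### 5.4 Proof of Proposition 2

Attach $U_0$ and all the forests $U_{M,k}$ to a common root. There are $O(\lambda^2)$ pairs $(M,k)$, so the latter forests have $O(n/\lambda^2)$ nodes in total. We can therefore add leaves to obtain $s^*\in T_n$.

Fix $t\in T_n$. Let $M_0=\omega^3$, and let $M_1$ be the largest power of two not exceeding $\Lambda/\omega^9$. Call an $M$-bundle *heavy* if $|\sigma|\ge x_\sigma/(M^2\omega^6)$.

**Case 1: at least $n/\omega$ nodes have non-middle scales, or at least $n/\omega$ nodes lie in heavy $M_0$-bundles.**

In the first event, one scale gives a row of at least $n/\omega^2$ nodes.

In the second event, take the heavy $M_0$-bundles whose intervals $I_\sigma$ are maximal under inclusion. They form a row, and the subtrees of their top nodes cover all heavy $M_0$-bundles. Each of them contains at least a fraction $\omega^{-12}$ of its subtree, so the row has at least $n/\omega^{13}$ nodes.

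Lemma 1 applies in both events.

**Case 2: for some $M\in[2M_0,M_1]$, the heavy $M$-bundles inside non-heavy $(M/2)$-bundles contain $z_0\ge n/\omega$ nodes.**

These bundles satisfy
$$\frac{x_\sigma}{M^2\omega^6}\le|\sigma|<\frac{4x_\sigma}{M^2\omega^6},$$
so $\sum x_\sigma/M\le M\omega^6z_0$. Put $D=2M\omega^6$, and let $\mathcal B$ consist of those that hang from at most $D$ members of this family. Lemma 2(1) and Markov's inequality give $z\ge z_0/2$, and hence $X\le Dz$.

Let $k$ be the least power of two with $k\ge\max(1,M^2\omega^5/\Lambda)$, and put
$$\rho=\frac{k}{M^2\omega^3},\qquad\theta=\frac{M^2\omega^5}{20k\Lambda}.$$
The hypotheses of Lemma 3 hold, using $8q\le\omega$ and $M\le\Lambda/\omega^9$. Moreover,
$$\rho D\le\max\bigl(2\omega^3/M,\ 4M\omega^8/\Lambda\bigr)\le1 .$$
Thus $\rho X\le z$, and (2) gives
$$c(s^*,t)\ge\frac{\theta\rho z}{3}=\frac{\omega^2z}{60\Lambda}\ge\frac{\omega n}{120\Lambda}\ge\frac{n\lambda}{\Lambda}.$$

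**Case 3: neither case holds.**

Classify each node of a heavy $M_1$-bundle by the least $M\ge M_0$ for which its bundle is heavy. Each class has fewer than $n/\omega$ nodes. Hence the family $\mathcal B$ of non-heavy $M_1$-bundles has
$$z\ge n-(\lambda+2)n/\omega\ge(1-1/\lambda)n$$
nodes. By Lemma 2, we may take $D=\Lambda/\log M_1$, and $X\le4n\Lambda$.

Let $k$ be the largest power of two not exceeding $M_1^2\omega^5/(5\Lambda)$. Then $1\le k\le M_1\omega$, and $\theta=1$ is allowed. Since $\rho_0\ge\omega^3/(80q\Lambda)$, we may take $\rho=\lambda^2/\Lambda$. Now $9\rho X/\omega\le n/\lambda$ and $\log M_1=\lambda-O(\log\lambda)$. By (2),
$$c(s^*,t)\ge\frac{(1-7/\lambda)n}{\Lambda/\log M_1+\Lambda/\lambda^2}=\frac n\Lambda\bigl(\lambda-O(\log\lambda)\bigr).$$
This proves Proposition 2 and Theorem 1. □

Note that the factor $\log\log n$ arises twice, for different reasons. In Case 1 it counts the path sizes in the ruler that are useful to a given path. In Case 3 it is the drop in logarithmic scale from a bundle to anything hanging from it.

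## 6 Random Trees Far from Every Small Set

The trees of Section 4.2 are few enough to be listed. For Theorem 2 we need trees whose left and right sides are interlocked randomly at many scales. Implied constants in this section may depend on $\varepsilon$.

### 6.1 Tree Generation

Put
$$d=\lceil6\lambda\rceil,\quad G=\lceil112\lambda\rceil,\quad H=48d,\quad Q=GH,\quad L=\Bigl\lfloor\frac{\varepsilon\Lambda}{4\log(2Q^d)}\Bigr\rfloor .$$
Then $Q=O(\lambda^2)$, $L=\Theta(\Lambda/(\lambda\log\lambda))$, and $Ld\le\Lambda$.

Partition $[0,1]$ into $\lceil n^{1-\varepsilon/2}\rceil$ equal cells. Create $L$ successive *layers*, each by the following steps.

1. Halve every current cell. Its two halves form a *pair* of generation 0.

2. Repeat the following $d$ times. Divide every cell, paired or not, into $Q$ equal cells called its *slots*. For each pair $(A,B)$ of the current generation, with $A$ on the left, number the slots $0,\dots,Q-1$, from left to right in $A$ and from right to left in $B$. For each *group* $g=0,\dots,G-1$ of this pair, draw an independent uniform sign $\xi\in\{-1,1\}$. For every index $i$ with
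$$gH+12\le i<(g+1)H-12,$$
pair slot $i+6\xi$ of $A$ with slot $i-6\xi$ of $B$. These pairs are the *children* of $(A,B)$ and belong to the next generation.

3. Let $Z_d$ be the number of pairs of generation $d$. For each such pair $(A,B)$, take the open interval from the left end of $A$ to the right end of $B$. Give it a path of $\lfloor(n-1)/(LZ_d)\rfloor$ nodes.

Within a layer, the intervals arising from one halved cell are nested. Intervals of later layers lie inside single cells. The family is therefore laminar and defines a forest. Shrink each node's interval at both ends by a tiny amount proportional to its depth. Then all endpoints are distinct, and a node of the pair $(A,B)$ starts inside $A$ and ends inside $B$.

Every partition has at most $2n^{1-\varepsilon/4}$ cells. Adding a root and $o(n/\Lambda)$ extra leaves thus gives a tree of size $n$. Let $P_n$ be its distribution.

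A pair *carries* the nodes of the generation-$d$ pairs descended from it in its own layer. In every generation, the paired cells have total length at least $(1-24/H)^d\ge1/2$. If the generation has $Z$ pairs and cells of length $y$, it follows that
$$Z\ge n^{1-\varepsilon/2},\qquad 1/y\le4Z,\qquad\text{each pair carries at most }\frac n{LZ}\le\frac{4yn}{L}\text{ nodes}.\tag{3}$$

### 6.2 Proof of Theorem 2

Fix $s\in T_n$, and suppose that a mapping between $t$ and $s$ has size greater than $n\lambda^9/\Lambda$. Remove the root and the extra leaves of $t$ from the mapping. We show that a short description then suffices to predict many of the random signs.

**Most of the mapping is locally almost linear.** Choose a continuous increasing bijection $\varphi:[0,1]\to[-1,2n]$ that sends every mapped endpoint to its image in $s$. For a cell $A$, put
$$\nu(A)=\frac{|\varphi(A)|}{2n+1},\qquad r(A)=\frac{\nu(A)}{|A|}+\delta,\qquad\text{where }\delta=\Lambda^{-2}.$$
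For each partition, $\sum_A|A|\ln r(A)$ lies between $\ln\delta$ and $\ln(1+\delta)$. By concavity, it does not increase under refinement.

If the slots of $A$ have values $r(A)(1+\eta_i)$, then $\sum_i\eta_i=0$. Dividing $A$ therefore lowers the sum by
$$\frac{|A|}{Q}\sum_i\bigl(\eta_i-\ln(1+\eta_i)\bigr).$$
Call $A$ *uneven* if some $|\eta_i|>1/Q$. The decrease is then at least $|A|/(4Q^3)$. So the uneven cells, over all layers and generations, have total length $O(Q^3\lambda)=O(\lambda^7)$.

Call $A$ *thin* if $\nu(A)<\delta|A|$. A cell contains at most $|\varphi(A)|+1$ mapped endpoints. Thus the thin cells of one partition contain $O(n/\Lambda^2)$ mapped endpoints.

Remove from the mapping every node carried by a pair of generation less than $d$ that has an uneven or thin cell. Keep $\varphi$ unchanged. By (3), the number of nodes removed is
$$O(\lambda^7n/L)+O(n/\Lambda)=o(n\lambda^9/\Lambda).$$
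At least $n/\Lambda$ mapped nodes remain. Call a pair *hit* if it carries one of them.

Let $A$ be a cell of a hit pair of generation less than $d$. It is neither uneven nor thin, so each of its slots $S$ satisfies
$$\Bigl|\nu(S)-\frac{\nu(A)}Q\Bigr|\le\frac{\nu(A)+\delta|A|}{Q^2}\le\frac{2\nu(A)}{Q^2}.\tag{4}$$

**Some generation has most of its children hit.** Some layer retains at least $n/(\Lambda L)$ mapped nodes. In this layer, let $f_e$ be the fraction of generation-$e$ pairs that are hit. By (3),
$$1\ge f_0\ge\dots\ge f_d\ge1/\Lambda .$$
For some $e<d$ we therefore have $f_{e+1}/f_e\ge\Lambda^{-1/d}\ge2^{-1/6}>7/8$.

Let this generation have $Z$ pairs, of which $z\ge Z/\Lambda$ are hit, and let its cells have length $y$. More than $7/8$ of the children of the hit pairs are hit. Consequently, in more than $3/4$ of their $zG$ groups, a strict majority of the children are hit.

**A short description.** Record which $z$ pairs are hit. Also record, from left to right, the values of $\varphi$ at the $4z$ ends of their cells, rounded down to multiples of
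$$\kappa=\delta y(2n+1)/Q .$$
By (3), each rounded value has at most $Q/(\delta y)+2\le5Q\Lambda^3z$ possibilities. The recorded sequence is nondecreasing. For a fixed layer, generation, and $z\ge Z/\Lambda$, the number of descriptions is thus at most
$$\binom Zz\binom{5Q\Lambda^3z+4z}{4z}\le\Lambda^{2z}\Lambda^{16z}\le\exp(13\lambda z).\tag{5}$$

**The description predicts the signs.** Let $a_0<a_1\le b_1<b_0$ be the recorded values for a hit pair $(A,B)$. For a node $w$ of $s$, define
$$\alpha(w)=Q\,\frac{a_w-a_0}{a_1-a_0},\qquad\beta(w)=Q\,\frac{b_0-b_w}{b_0-b_1}.$$
Say that $w$ *witnesses* the sign $\xi$ at index $i$ if
$$|\alpha(w)-(i+6\xi)|\le5\quad\text{and}\quad|\beta(w)-(i-6\xi)|\le5 .$$

If the child with index $i$ is hit, its true sign is witnessed at $i$. To see this, first use the unrounded values of $\varphi$ in the definitions of $\alpha$ and $\beta$. Summing (4) shows that an endpoint in slot $j$ receives a coordinate in $[j-2,j+3]$. The cells are not thin, so $\kappa$ is at most one unit of these coordinates. Rounding therefore changes a coordinate in $[0,Q]$ by at most $Q/(Q-1)\le2$. Hence the image of a mapped node carried by the child is a witness.

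The two signs cannot both be witnessed at one index. If $w$ witnesses $+1$ and $w'$ witnesses $-1$, then $a_{w'}<a_w$ and $b_{w'}<b_w$. Since $i+11<Q$, we also have $a_w<a_1\le b_1<b_{w'}$. The intervals of $w$ and $w'$ would cross, which is impossible in a tree.

For each group, predict $+1$ if that sign is witnessed at a strict majority of its indices, and predict $-1$ otherwise. The prediction is correct whenever a strict majority of the group's children are hit. It is therefore correct for more than $3zG/4$ groups.

**Probability estimate.** Fix a layer and a generation $e$, and condition on all signs drawn before its pairs are divided. Each possible description, together with the fixed tree $s$, determines predictions for $zG$ independent uniform signs. By Hoeffding's inequality, at least $3/4$ of them are correct with probability at most
$$\exp(-zG/8)\le\exp(-14\lambda z).$$
By (3), (5), and a union bound, the probability that $c(s,t)>n\lambda^9/\Lambda$ is at most
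$$Ld\sum_{z\ge n^{1-\varepsilon/2}/\Lambda}\exp(-\lambda z)\le\exp(-2n^{1-\varepsilon}).$$
This proves part (1).

For part (2), take a union bound over the support of $P'$. With probability at least $1-\exp(-n^{1-\varepsilon})$, a tree $t\sim P_n$ is at distance at least $2n-2n\lambda^9/\Lambda$ from every tree in that support. Every coupling therefore has mean cost at least $2n-3n\lambda^9/\Lambda$. Finally, $\mathcal W_p\ge\mathcal W_1$. □

## 7 Conclusion

This article has determined the radius of the space of $n$-node unlabeled ordered trees, including the constant in its second term. The most central tree is guaranteed to share a fraction $(1+o(1))\log\log n/\log n$ of its nodes with every other tree, and the same fraction governs the worst case of the geometric median. For unit-cost labeled trees, the distance lies between $2n-2c$ and $2n-c$, where $c$ is computed from the shapes. The radius for signed trees is therefore also $2n-\Theta(n\log\log n/\log n)$.

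For fixed $\varepsilon$ and any number of representatives from $1$ to $\exp(n^{1-\varepsilon})$, the best guaranteed fraction lies between $(1-o(1))\log\log n/\log n$ and $(\log\log n)^9/\log n$. We have not optimized the exponent 9, and the exact order for many representatives remains open.

## References

Alaei, S. (2014). Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, **43**(2).

Atkins, R. and McDiarmid, C. (2015). Extremal distances for subtree transfer operations in binary trees. arXiv:1509.00669.

Axenovich, M., Person, Y., and Puzynina, S. (2013). A regularity lemma and twins in words. *Journal of Combinatorial Theory, Series A*, **120**(4).

Bannister, M. J., Cheng, Z., Devanny, W. E., and Eppstein, D. (2014). Superpatterns and universal point sets. *Journal of Graph Algorithms and Applications*, **18**(2).

Feragen, A., Lo, P., de Bruijne, M., Nielsen, M., and Lauze, F. (2013). Toward a theory of statistical tree-shape analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **35**(8).

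Gawrychowski, P. and Łopuszański, J. (2017). Better labeling schemes for nearest common ancestors through minor-universal trees. arXiv:1707.06011.

Gordon, T. (2026). Almost linear universal point sets for planar graphs. arXiv:2609.10916.

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, **32**(1).

Micheli, A. and Rossin, D. (2005). Edit distance between unlabeled ordered trees. arXiv:math/0506538.

Tai, K.-C. (1979). The tree-to-tree correction problem. *Journal of the ACM*, **26**(3).

Tanaka-Ishii, K. and Kobayashi, K. Simple Wasserstein two-sample statistical test in a tree metric space applied to sentences in comparison with random trees. Manuscript.

Zhang, K. and Shasha, D. (1989). Simple fast algorithms for the editing distance between trees and related problems. *SIAM Journal on Computing*, **18**(6).
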